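\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel Quantile Learning with Random Features:\\ An Elementary Proof of the Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

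\begin{abstract}
\citet{WF} stated capacity-dependent learning rates for kernel quantile regression with random features (KQR-RF), in both the realizable and the agnostic setting. Their argument combines three intermediate estimators with operator Bernstein inequalities and Bousquet's inequality. This paper gives a self-contained proof in four short lemmas, in which the only tail bound is Markov's inequality. Under the same assumptions and with the same number of features, we obtain their excess risk bound for all source exponents $r\in(0,1]$ that they allow, and their $L^2$ bound for $r\ge1/2$. Both hold without the original factor $\log^2 n$. The remaining assertion of their theorem, concerning the $L^2$ error for $r<1/2$, is false as stated. We give a counterexample and a corrected statement.
\end{abstract}

\section{Introduction}

Random features \citep{RR07} turn a kernel method into a linear method with $M$ parameters, and the basic theoretical problem is to decide how small $M$ can be without loss of accuracy. For least squares, \citet{RR17} found feature counts that preserve the minimax rate $n^{-2r/(2r+\gamma)}$ of \citet{CDV}. Here $n$ is the sample size, $r$ measures the regularity of the target and $\gamma$ the capacity of the kernel.

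\citet{WF} treat the check loss, including targets outside the reproducing kernel Hilbert space (RKHS). The estimator has no closed form, so they first analyze a least squares estimator fitted to noiseless data, and then compare the two by empirical process theory. \emph{Can the quantile estimator be analyzed directly, without concentration inequalities for operators or for empirical processes?} We show that it can.

\subsection{Our Contributions}

\noindent\textbf{A short proof.} We compare the estimator with a single population ridge approximant. The error due to the features is bounded by an induction that splits them into two halves. The error due to the sample is bounded by leaving out one observation. The empirical covariance matrix of the data never appears. Appendix~\ref{app:proof} contains the whole proof.

\smallskip
\noindent\textbf{No logarithmic factors.} Theorem~\ref{thm:main} has none in the rate and none in the number of features, and it holds for every sample size.

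\smallskip
\noindent\textbf{A correction in the agnostic setting.} For $r<1/2$ the excess risk has the stated rate, but the squared $L^2$ error can be larger by a power of $n$ (Proposition~\ref{prop:counter}). Corollary~\ref{cor:agn} gives estimation bounds that do hold.

\subsection{Related Work}

\noindent\textbf{Random features approximation.} The compatibility condition, the feature counts for $r\ge1/2$, and the idea of interpolating between average and maximal leverage are due to \citet{RR17}; see also \citet{Bach}. These analyses use operator concentration. \citet{LN} avoid it for least squares, with capacity-independent rates. Our halving induction is related to the multilevel Monte Carlo method of \citet{Krieg}, which avoids logarithmic oversampling by approximating successive residuals with fresh samples.

\smallskip
\noindent\textbf{Quantile and agnostic kernel learning.} The closest work is \citet{WF}, which builds on the analysis of exact kernel quantile regression by \citet{Lian}. More recently, \citet{CWLZ} studied random features with a smoothed check loss for $r\in[1/2,1]$, and \citet{Wang26} studied misspecified least squares with random features under an embedding condition. Both concern estimators different from ours. Calibration and clipping for the check loss are developed by \citet{SC}. We take the truncated square $\min\{s^2,|s|\}$ as a measure of quantile error from \citet{PC}.

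\smallskip
\noindent\textbf{Elementary risk bounds.} Keeping a negative curvature term inside a Rademacher supremum is the offset method of \citet{LRS}. The contraction principle with an additive penalty appears in \citet{MZ}. Our leave-one-out step uses the stability estimate of \citet{BE}, and follows \citet{MR} in using exchangeability to reach the effective dimension. The needed forms of these ideas are all proved below.

\section{Methodology}

\subsection{Preambles}

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)\in\cX\times\RR$, and let $\rho_\cX$ be the law of $x$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\rho_\cX)$, and $|\cdot|$ for the Euclidean norm. An integral with no measure shown is taken against $\rho_\cX$.

Fix $\tau\in(0,1)$ and let $f^*(x)$ be the conditional $\tau$-quantile of $y$. The check loss $\rho_\tau(s)=s(\tau-\mathbf 1\{s\le0\})$ is $1$-Lipschitz, so the excess risk
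\[
\cR(f)=\E\big[\rho_\tau(y-f(x))-\rho_\tau(y-f^*(x))\big]
\]
is finite whenever $f-f^*\in L^2$.

\subsection{KQR with Random Features}

The kernel is $K(x,x')=\E_{\omega\sim\pi}[\phi(x,\omega)\phi(x',\omega)]$. Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data, and put $\phi_M(x)=M^{-1/2}(\phi(x,\omega_j))_{j=1}^M$. The KQR-RF estimator is $\hat f=\hat u^\top\phi_M$, where
\begin{equation}\label{eq:est}
\hat u=\operatorname*{argmin}_{u\in\RR^M}\ \frac1n\sum_{i=1}^n\rho_\tau\big(y_i-u^\top\phi_M(x_i)\big)+\lambda|u|^2 .
\end{equation}

\section{Theoretical Guarantee}

\begin{definition}[Operators, leverage and effective dimension]
Let $\phi_\omega=\phi(\cdot,\omega)$. Define on $L^2$ the integral operator $L=\E[\phi_\omega\otimes\phi_\omega]$ of $K$ and its approximation $L_M=M^{-1}\sum_j\phi_{\omega_j}\otimes\phi_{\omega_j}$. For $\lambda>0$, set
\[
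l_\lambda(\omega)=\ip{\phi_\omega}{(L+\lambda)^{-1}\phi_\omega},\qquad
\cN(\lambda)=\E\, l_\lambda(\omega)=\Tr[L(L+\lambda)^{-1}],
\]
and $\cN_M(\lambda)=\Tr[L_M(L_M+\lambda)^{-1}]$.
\end{definition}

\begin{assumption}[Bounded features]\label{as:first}
The function $\phi$ is jointly measurable and $|\phi|\le\kappa$, where $\kappa\ge1$.
\end{assumption}

\begin{assumption}[Source condition]
$f^*=L^rh$ with $r\in(0,1]$ and $\|h\|\le R$.
\end{assumption}

\begin{assumption}[Capacity and compatibility conditions]\label{as:cap}
For some $\gamma,\alpha\in[0,1]$ and all $\lambda>0$, we have $\cN(\lambda)\le Q^2\lambda^{-\gamma}$ and $\sup_\omega l_\lambda(\omega)\le F\lambda^{-\alpha}$.
\end{assumption}

\begin{assumption}[Self-calibration condition]\label{as:last}
The conditional distribution function $F_{y|x}$ has a density bounded by $c_1$. For some $c_2,\varepsilon>0$, almost surely, $|F_{y|x}(f^*(x)+s)-F_{y|x}(f^*(x))|\ge c_2|s|$ for $|s|\le\varepsilon$.
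\end{assumption}

These are Assumptions 3.3--3.6 and 3.12 of \citet{WF}, except that we need calibration only at $f^*(x)$ and not at nearby points.

Put $\psi(s)=\min\{s^2,|s|\}$. Given $x$, the excess risk of predicting $f^*(x)+s$ vanishes at $s=0$ and has derivative $F_{y|x}(f^*(x)+s)-\tau$. This derivative has the sign of $s$, and its modulus lies between $c_2\min\{|s|,\varepsilon\}$ and $c_1|s|$. Integrating gives, with $c_0=\frac12\min\{1,c_2,c_2\varepsilon\}$,
\begin{equation}\label{eq:curv}
c_0\int\psi(f-f^*)\ \le\ \cR(f)\ \le\ \frac{c_1}{2}\|f-f^*\|^2 .
\end{equation}
We will also use the elementary inequalities
\begin{equation}\label{eq:psi}
\psi(s+s')\le4\psi(s)+4s'^2,\qquad s^2\le(1+|s|)\psi(s).
\end{equation}

\subsection{Existing Learning Rates for KQR-RF}

Suppose that $2r+\gamma\ge1$, and let
\begin{equation}\label{eq:param}
\lambda=n^{-\frac1{2r+\gamma}},\qquad
\beta=\begin{cases}\alpha,& r\in(0,1/2),\\ (2r-1)(1+\gamma-\alpha)+\alpha,& r\in[1/2,1].\end{cases}
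\end{equation}
The main theorem of \citet[Theorem 3.13]{WF} asserts that if $M\gtrsim n^{\beta/(2r+\gamma)}$ and $n$ is large, then with probability close to one
\begin{equation}\label{eq:WF}
\cR(\hat f)\asymp\|\hat f-f^*\|^2=O\big(n^{-\frac{2r}{2r+\gamma}}\log^2n\big).
\end{equation}

\subsection{Sharper Learning Rates for KQR-RF}

Throughout, $A$ and $C$ depend only on the constants in the assumptions, and $C$ may change from line to line.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:first}--\ref{as:last} hold with $2r+\gamma\ge1$, and take $\lambda,\beta$ from \eqref{eq:param}. Let $n\ge1$, $\delta\in(0,1)$ and
\[
M\ge A\,n^{\frac{\beta}{2r+\gamma}} .
\]
If $\alpha=0$, require also $M\ge A/\delta$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\cR(\hat f)\le C\delta^{-2}\,n^{-\frac{2r}{2r+\gamma}} .
\end{equation}
If $r\ge1/2$, then on the same event
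\begin{equation}\label{eq:equiv}
\frac{2}{c_1}\,\cR(\hat f)\le\|\hat f-f^*\|^2\le C\delta^{-1}\,\cR(\hat f).
\end{equation}
\end{theorem}

At any fixed confidence level, this gives the excess risk bound in \eqref{eq:WF} for every admissible $r$, and all of \eqref{eq:WF} for $r\ge1/2$, without the logarithms. The dependence on $\delta$, which \eqref{eq:WF} leaves unspecified, is polynomial. Choosing $\delta=1/\log n$ in \eqref{eq:rate} returns the factor $\log^2n$ with probability tending to one.

\begin{remark}
The compatibility condition always holds with $\alpha=1$ and $F=\kappa^2$, which is the worst case of \citet[Theorem 3.9]{WF}. Features that satisfy Assumptions~\ref{as:first} and~\ref{as:cap} with $\alpha=\gamma$ give the feature counts of their benign case.
\end{remark}

\subsection{Refined Analysis: The Agnostic Setting}

The part of \eqref{eq:WF} that Theorem~\ref{thm:main} leaves out is false.

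\begin{proposition}\label{prop:counter}
Let $r\in(0,1/2)$, $\gamma\in[1-2r,1]$ and $\alpha\in(0,1]$. There are a fixed distribution and fixed $(\phi,\pi)$ satisfying Assumptions~\ref{as:first}--\ref{as:last}, and a number $c>0$, such that for $\lambda$ as in \eqref{eq:param} and every sequence $M=M_n\ge1$,
\[
\mathbb P\Big(\|\hat f-f^*\|^2\ge n^{-\frac{2r}{2r+\gamma}+c}\Big)\longrightarrow1 .
\]
\end{proposition}

The reason is that the check loss penalizes large errors only linearly. The proof of Lemma B.8 in \citet{WF} applies the calibration inequality to increments of any size, although it is assumed only for small ones. The following statements hold instead.

\begin{corollary}\label{cor:agn}
On the event of Theorem~\ref{thm:main}, for every admissible $r$, the following hold, where $\epsilon_n$ is the right side of \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] $\int\psi(\hat f-f^*)\le\epsilon_n/c_0$.
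\item[(b)] If $|f^*|\le B$ and $\bar f$ is $\hat f$ clipped to $[-B,B]$, then $\|\bar f-f^*\|^2\le(1+2B)\epsilon_n/c_0$.
\end{enumerate}
\end{corollary}

\subsection{Extension to Lipschitz Loss}

The proof uses two properties of the loss: it is $1$-Lipschitz in the prediction, and its excess risk satisfies \eqref{eq:curv}. Theorem~\ref{thm:main} and Corollary~\ref{cor:agn} therefore hold for every loss with these properties, with $f^*$ its risk minimizer and \eqref{eq:curv} replacing Assumption~\ref{as:last}.

\section{Comparisons to Related Work}

The argument of \citet{WF} has thirteen intermediate statements and lists eight further results from the literature. Table~\ref{tab} shows what replaces each part.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two arguments.}\label{tab}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.32\textwidth}}
\toprule
Step & \citet{WF} & This paper\\
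\midrule
Decomposition & Three intermediate estimators & One ridge approximant\\
Random features & Operator and vector Bernstein inequalities, operator interpolation & Variance of a sum, induction on $M$\\
Data covariance & Operator Bernstein inequality & Not needed\\
Penalty term & Operator Young inequality & Normal equation\\
Empirical process & Symmetrization, contraction, eigenfunction expansion, Bousquet's inequality & Symmetrization, contraction, leave-one-out\\
Effective dimension & Concentration of $\cN_M(\lambda)$ & Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

Two observations allow the shorter route.

\smallskip
\noindent\textbf{Only one target has to be approximated.} We need the resolvent of $L_M$ only on a single Monte Carlo error, so a bound in expectation suffices. The error made by one half of the features is independent of the other half. The resolvent of that other half is controlled by induction, at a larger value of $\lambda$.

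\smallskip
\noindent\textbf{Curvature is lost only on a small set.} Where a function is small, $\psi$ is quadratic, and a sample point contributes its leverage to the Rademacher average. Elsewhere a point contributes at most a constant, because $n\lambda\ge1$. The probability of the second region is bounded by the quantity being estimated, so this contribution can be absorbed.

\section{Conclusion}

The learning rates of KQR-RF follow from bounds in expectation and Markov's inequality, with no logarithmic loss. In the realizable setting they hold for both the excess risk and the squared $L^2$ error. In the agnostic setting they hold for the excess risk and the truncated square error, while an $L^2$ bound needs something more, such as a bounded target and clipping.

\appendix

\section{Proofs of the Learning Rates}\label{app:proof}

\subsection{Kernel and Random Feature Operators}

Define $S:\RR^M\to L^2$ by $Su=u^\top\phi_M$. Then $SS^*=L_M$, $|\phi_M(x)|\le\kappa$ and $\|L\|\le\kappa^2$. Put $G=(L_M+\lambda)^{-1}$. The ridge approximant of $f^*$ has coefficients $u_0$ and residual $e$ given by
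\begin{equation}\label{eq:ridge}
u_0=S^*Gf^*,\qquad e=f^*-Su_0=\lambda Gf^*,\qquad\text{so that}\quad \lambda u_0=S^*e .
\end{equation}
For $v,\xi\in\RR^M$ and independent uniform signs $\sigma_i$, let
\[
\Psi(v)=\int\psi(Sv)+\lambda|v|^2,\qquad
\Psi^*(\xi)=\sup_v\{\xi^\top v-\Psi(v)\},\qquad
Z=\frac1n\sum_{i=1}^n\sigma_i\phi_M(x_i).
\]
The function $\Psi^*$ is even and nonnegative. Fix $t=32/c_0\ge64$.

\subsection{Error Decomposition}

\begin{lemma}\label{lem:dec}
There is a random variable $W\ge0$ with $\E W\le\E\Psi^*(tZ)$ such that
\[
\cR(\hat f)+\lambda|\hat u-u_0|^2\le(1+c_1)\|e\|^2+t^2\min\big\{\lambda|u_0|^2,\ (1+t\kappa|u_0|)\|e\|^2\big\}+W .
\]
\end{lemma}

\begin{proof}
Condition on the features. Write $\Delta$ for the left side, and put $\hat v=\hat u-u_0$ and
\[
\ell_v(x,y)=\rho_\tau\big(y-S(u_0+v)(x)\big)-\rho_\tau\big(y-Su_0(x)\big),\qquad
\nu(v)=\E\ell_v-\frac1n\sum_i\ell_v(x_i,y_i).
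\]
Comparing the objective \eqref{eq:est} at $\hat u$ and at $u_0$, and bounding $\cR(Su_0)$ by \eqref{eq:curv}, gives
\[
\Delta\le\tfrac{c_1}2\|e\|^2-2\lambda u_0^\top\hat v+\nu(\hat v).
\]
Since $S\hat v=(\hat f-f^*)+e$, inequalities \eqref{eq:curv} and \eqref{eq:psi} give $\Delta\ge\frac8t\Psi(\hat v)-\|e\|^2$. Subtract this from twice the previous bound:
\[
\Delta\le(1+c_1)\|e\|^2+\tfrac4t\big[-t\lambda u_0^\top\hat v-\Psi(\hat v)\big]+\tfrac4t\big[\tfrac t2\nu(\hat v)-\Psi(\hat v)\big].
\]
Hence $\Delta\le(1+c_1)\|e\|^2+\Psi^*(t\lambda u_0)+W$, where $W=\sup_v\{\frac t2\nu(v)-\Psi(v)\}\ge0$.

Because $\Psi(v)\ge\lambda|v|^2$, we have $\Psi^*(t\lambda u_0)\le t^2\lambda|u_0|^2$, and this supremum may be restricted to $|v|\le t|u_0|$. For such $v$, \eqref{eq:psi} gives $\Psi(v)\ge\|Sv\|^2/(1+t\kappa|u_0|)$, while \eqref{eq:ridge} gives $\lambda u_0^\top v\le\|e\|\,\|Sv\|$. Maximizing over $\|Sv\|$ yields the second entry of the minimum.

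It remains to symmetrize and contract. Replace $\E\ell_v$ by an average over an independent sample using Jensen's inequality, insert random signs, and assign half of $\Psi$ to each sample. This gives
\[
\E W\le\E\sup_v\Big\{\frac tn\sum_i\sigma_i\ell_v(x_i,y_i)-\Psi(v)\Big\}.
\]
For functions $a,b$ of $v$ and a single sign $\sigma$,
\[
2\,\E_\sigma\sup_v\{b(v)+\sigma a(v)\}=\sup_{v,v'}\{b(v)+b(v')+|a(v)-a(v')|\}.
\]
Since $|\ell_v-\ell_{v'}|\le|(v-v')^\top\phi_M|$, replacing $\ell_v(x_i,y_i)$ by $v^\top\phi_M(x_i)$, one index at a time, cannot decrease the expectation. The result is $\E\Psi^*(tZ)$.
\end{proof}

\subsection{Error Bounds}

\subsubsection{Random Feature Error}

For any $\lambda>0$ and deterministic $g\in L^2$, put
\[
z=(L-L_M)g,\qquad q=\ip{z}{Gz},\qquad V(g)=\E\big[l_\lambda(\omega)\ip{\phi_\omega}{g}^2\big].
\]
Bounding either factor in $V(g)$ by its supremum gives
\begin{equation}\label{eq:V}
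V(g)\le\min\big\{F\lambda^{-\alpha}\ip{g}{Lg},\ \kappa^2Q^2\lambda^{-\gamma}\|g\|^2\big\}.
\end{equation}
For $I\subseteq\{1,\dots,M\}$, let $z_I=M^{-1}\sum_{j\in I}\big(Lg-\ip{\phi_{\omega_j}}{g}\phi_{\omega_j}\big)$. The summands are independent and centered, so
\begin{equation}\label{eq:var}
\E\ip{z_I}{(L+\lambda)^{-1}z_I}\le|I|\,V(g)/M^2 .
\end{equation}

\begin{lemma}\label{lem:half}
Let $\alpha>0$, $b=3^{1/\alpha}$ and $A_0=\max\{\kappa^2,4bF\}$. For every $\lambda>0$, $M\ge A_0\lambda^{-\alpha}$ and $g\in L^2$,
\[
\E q\le4b\,V(g)/M\qquad\text{and}\qquad\E G\preceq2(L+\lambda)^{-1}.
\]
\end{lemma}

\begin{proof}
We use induction on $M$, for all $\lambda$ at once. If $M=1$, then $\lambda\ge\kappa^2\ge\|L\|$. Thus $G\preceq\lambda^{-1}\preceq2(L+\lambda)^{-1}$, and \eqref{eq:var} gives the bound on $\E q$.

For $M\ge2$, split the indices into two sets $I,J$, each of size at least $M/3$. Let $L_J$ be the average of $\phi_{\omega_j}\otimes\phi_{\omega_j}$ over $J$. Since $L_J\preceq3L_M\preceq bL_M$,
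\[
G\preceq b\,(L_J+b\lambda)^{-1}.
\]
The right side is independent of $z_I$. As $|J|\ge A_0(b\lambda)^{-\alpha}$, the induction hypothesis bounds its expectation by $2b(L+b\lambda)^{-1}\preceq2b(L+\lambda)^{-1}$. So $\E\ip{z_I}{Gz_I}\le2b|I|V(g)/M^2$ by \eqref{eq:var}, and likewise for $J$. The first claim follows from $q\le2\ip{z_I}{Gz_I}+2\ip{z_J}{Gz_J}$.

For the second claim, take any $f\in L^2$ and let $g=(L+\lambda)^{-1}f$. Then $f=(L_M+\lambda)g+z$, so
\[
\ip{f}{Gf}=\ip{g}{(L_M+\lambda)g}+2\ip{g}{z}+q .
\]
The first term has mean $\ip{f}{(L+\lambda)^{-1}f}$ and the second has mean zero. By the first claim and \eqref{eq:V}, $\E q\le\ip{g}{Lg}\le\ip{f}{(L+\lambda)^{-1}f}$.
\end{proof}

\begin{lemma}\label{lem:rf}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-\delta/2$,
\[
\|e\|^2\le C\lambda^{2r}/\delta,\qquad |u_0|^2\le C(1+\lambda^{2r-1})/\delta .
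\]
\end{lemma}

\begin{proof}
Take $g=(L+\lambda)^{-1}f^*=(L+\lambda)^{-1}L^rh$. In an eigenbasis of $L$ we read off, for any $\lambda>0$,
\begin{equation}\label{eq:g}
\lambda\|g\|\le R\lambda^r,\qquad
\E|S^*g|^2=\ip{g}{Lg}\le\begin{cases}R^2\lambda^{2r-1},&r<1/2,\\ R^2\kappa^{4r-2},&r\ge1/2.\end{cases}
\end{equation}
We claim that $V(g)\le C\lambda^{2r-1-\beta}$. For $r<1/2$ this follows from \eqref{eq:V} and \eqref{eq:g}. For $r\ge1/2$, write $g=g_-+g_+$, where $g_-$ is the component on eigenvalues at most $\theta=\lambda^{\alpha-\gamma}$. Then $\ip{g_-}{Lg_-}\le R^2\theta^{2r-1}$ and $\|g_+\|^2\le R^2\theta^{2r-2}$, so \eqref{eq:V} gives
\[
V(g)\le2V(g_-)+2V(g_+)\le C\big(\lambda^{-\alpha}\theta^{2r-1}+\lambda^{-\gamma}\theta^{2r-2}\big)=2C\lambda^{2r-1-\beta}.
\]
Since $M\ge A\lambda^{-\beta}$, we obtain $V(g)/M\le C\lambda^{2r-1}$.

Next, $q\le C\lambda^{2r-1}/\delta$ with probability at least $1-\delta/4$. For $\alpha>0$ take $A=A_0$. Since $\beta\ge\alpha$ and $\lambda\le1$, Lemma~\ref{lem:half} applies, and Markov's inequality gives the bound. For $\alpha=0$ take $A=32F^2$. The operator $(L+\lambda)^{-1/2}(L_M-L)(L+\lambda)^{-1/2}$ is a centered i.i.d.\ average whose squared Hilbert--Schmidt norm has mean at most $F^2/M$. With probability at least $1-\delta/8$ its norm is at most $1/2$, and then $G\preceq2(L+\lambda)^{-1}$. Now use \eqref{eq:var} and Markov's inequality.

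Finally, $Gf^*=g+Gz$. Since $\lambda G^2\preceq G$ and $GL_MG\preceq G$, \eqref{eq:ridge} gives
\[
\|e\|\le\lambda\|g\|+\sqrt{\lambda q},\qquad |u_0|\le|S^*g|+\sqrt q .
\]
Apply \eqref{eq:g}, with Markov's inequality at level $\delta/4$ for $|S^*g|^2$.
\end{proof}

\subsubsection{Empirical Error}

\begin{lemma}\label{lem:loo}
If $n\lambda\ge1$, then $\E\Psi^*(tZ)\le64\,t^4\kappa^2\,\cN(\lambda)/n$.
\end{lemma}

\begin{proof}
Condition on the features. Let $T=32t^2\kappa^2$, and let $\chi(s)$ be $s/T$ clipped to $[-1,1]$. The Huber function $H(s)=\int_0^s\chi(s')\,ds'$ is convex and satisfies $0\le H\le\psi$. Let $w$ maximize $tZ^\top v-\int H(Sv)-\frac\lambda2|v|^2$, so that
\begin{equation}\label{eq:foc}
S^*\chi(Sw)+\lambda w=tZ .
\end{equation}
Then $\Psi^*(tZ)\le tZ^\top w$, and it suffices to bound
\[
m:=\E[tZ^\top w]=\E\big[\ip{Sw}{\chi(Sw)}+\lambda|w|^2\big].
\]
This is finite because $|w|\le t\kappa/\lambda$.

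Define $w'$ like $w$, but with the first summand of $Z$ deleted. Put $d=w-w'$ and $a=\sigma_1\phi_M(x_1)^\top d$. Since $w'$ is independent of $(x_1,\sigma_1)$, exchangeability gives $m=t\,\E a$. Subtract the two versions of \eqref{eq:foc} and pair with $d$:
\begin{equation}\label{eq:diff}
\int Sd\,\big(\chi(Sw)-\chi(Sw')\big)+\lambda|d|^2=ta/n .
\end{equation}
The integrand is nonnegative, so $|d|\le t\kappa/(n\lambda)$. Hence $|Sd|\le t\kappa^2\le T/4$ everywhere.

Let $U=\{x:|Sw'(x)|\le T/2\}$, $\Sigma_U=\int_U\phi_M\phi_M^\top$ and $\Gamma=\Sigma_U/T+\lambda$. None of these depends on $x_1$. On $U$ the integrand in \eqref{eq:diff} equals $(Sd)^2/T$, so $d^\top\Gamma d\le ta/n$. By Cauchy--Schwarz, $a^2\le(d^\top\Gamma d)\,\phi_M(x_1)^\top\Gamma^{-1}\phi_M(x_1)$, and therefore
\[
a\le\frac tn\,\phi_M(x_1)^\top\Gamma^{-1}\phi_M(x_1).
\]
We integrate this quadratic form over $x_1$. The set $U$ contributes $\Tr[\Sigma_U\Gamma^{-1}]\le T\cN_M(\lambda)$, because $\Sigma_U\preceq S^*S$ and $S^*S$ has the same nonzero eigenvalues as $L_M$. Off $U$ the form is at most $\kappa^2/\lambda\le n\kappa^2$. There we also have $|Sw|\ge T/4$, hence $Sw\,\chi(Sw)\ge T/16$, which shows that $\E\rho_\cX(U^c)\le16m/T$. Altogether,
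\[
m\le\frac{t^2T\cN_M(\lambda)}n+\frac{16t^2\kappa^2}{T}\,m=\frac{t^2T\cN_M(\lambda)}n+\frac m2 ,
\]
so $m\le64t^4\kappa^2\cN_M(\lambda)/n$.

It remains to average over the features. Let $(\varphi_k)$ be an orthonormal eigenbasis of $L$ with eigenvalues $\mu_k$. Apply Jensen's inequality to the concave function $s/(s+\lambda)$, first over the spectrum of $L_M$ and then over the features. This gives $\E\ip{\varphi_k}{L_MG\varphi_k}\le\mu_k/(\mu_k+\lambda)$. Summing over $k$ yields $\E\cN_M(\lambda)\le\cN(\lambda)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:agn}}

\begin{proof}
The condition $2r+\gamma\ge1$ gives $n\lambda\ge1$, and the capacity condition gives $\cN(\lambda)/n\le Q^2\lambda^{2r}$. By Lemma~\ref{lem:loo} and Markov's inequality, $W\le C\lambda^{2r}/\delta$ with probability at least $1-\delta/2$. Insert this and Lemma~\ref{lem:rf} into Lemma~\ref{lem:dec}, using the first entry of the minimum if $r<1/2$ and the second otherwise. With probability at least $1-\delta$,
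\[
\cR(\hat f)+\lambda|\hat u-u_0|^2\le C\delta^{-2}\lambda^{2r}.
\]
This proves \eqref{eq:rate}.

Let $r\ge1/2$. The last display and Lemma~\ref{lem:rf} give $|\hat f|\le\kappa|\hat u|\le C/\delta$. The target is bounded too. Indeed, for $g_\mu=(L+\mu)^{-1}f^*$, \eqref{eq:g} gives $\|f^*-Lg_\mu\|=\mu\|g_\mu\|\to0$ as $\mu\to0$, and
\[
|Lg_\mu(x)|=\big|\E[\phi(x,\omega)\ip{\phi_\omega}{g_\mu}]\big|\le\kappa\ip{g_\mu}{Lg_\mu}^{1/2}\le R\kappa^{2r}.
\]
Thus $|\hat f-f^*|\le C/\delta$ almost everywhere, and \eqref{eq:equiv} follows from \eqref{eq:curv} and \eqref{eq:psi}.

Part (a) of the corollary follows from \eqref{eq:curv}. Part (b) follows from (a) and \eqref{eq:psi}, since $|\bar f-f^*|\le\min\{2B,|\hat f-f^*|\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $x$ and $\omega$ take values in the discrete space $\{1,2,\dots\}$, with probabilities $p_j=2^{-j}$ and $\pi_j=1/(j(j+1))$ respectively. Let $\phi(x,\omega)=\mathbf 1\{x=\omega\}$. This feature function is bounded and continuous, its RKHS is separable, and $L$ is multiplication by $p_j\pi_j$. Since $\gamma,\alpha>0$, Assumption~\ref{as:cap} follows from
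\[
\cN(\lambda)\le\lambda^{-\gamma}\sum_j(p_j\pi_j)^\gamma,\qquad
l_\lambda(j)=\frac{p_j}{p_j\pi_j+\lambda}\le\lambda^{-\alpha}\sup_k p_k^\alpha\pi_k^{\alpha-1}.
\]
Take $h(j)=(\pi_j/p_j)^{1/2}$, so that $\|h\|=1$, and set
\[
f^*(j)=(L^rh)(j)=p_j^{r-1/2}\pi_j^{r+1/2}.
\]
Let $y-f^*(x)$ be independent of $x$ and Gaussian, with variance one and $\tau$-quantile zero. Its density is bounded, and is bounded away from zero on compact sets. So Assumption~\ref{as:last} holds, as does the stronger version in \citet{WF}.

The optimality condition for \eqref{eq:est} is $2\lambda\hat u=n^{-1}\sum_ia_i\phi_M(x_i)$ with $|a_i|\le1$. The features are nonnegative, so for every $M$,
\[
\E|\hat f(j)|\le\frac{\E[\phi_M(x_1)^\top\phi_M(j)]}{2\lambda}=\frac{p_j\pi_j}{2\lambda}.
\]
By Markov's inequality, $\mathbb P\big(|\hat f(j)|>f^*(j)/2\big)\le p_j^{3/2-r}/\lambda$.

As $r<1/2$, we can fix $\eta$ with $2/(3-2r)<\eta<1$. Choose $j=\lceil\eta\log_2(1/\lambda)\rceil$, so that $\lambda^\eta/2\le p_j\le\lambda^\eta$. The last probability then tends to zero. Hence, with probability tending to one,
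\[
\|\hat f-f^*\|^2\ge\tfrac14p_jf^*(j)^2=\tfrac14p_j^{2r}\pi_j^{2r+1}\ge\frac{\lambda^{2r\eta}}{C\log^4n}.
\]
Any $c$ with $0<c<2r(1-\eta)/(2r+\gamma)$ has the required property.
\end{proof}

\end{document}
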